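# The Critical Chunk Size for Optimal Transport Map Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) maps are often learned by splitting $n$ observations into chunks of size $b$, solving a transport problem within each chunk, and pooling the results. Kim, Kong and Kim use this device in their barycentric regression method BROT and leave its statistical cost open for $b=n^\kappa$. We determine this cost. For OT maps of Hölder smoothness $\alpha\ge1$ in dimension $d\ge2$, the smallest worst-case squared error of an average of chunkwise estimators is
$$\min(n,b^\alpha)^{-2\alpha/(2\alpha-2+d)}$$
up to logarithmic factors. The critical chunk size is therefore $n^{1/\alpha}$, whatever the dimension. The lower bound allows arbitrary computation within a chunk and any linear smoother across chunks. The upper bound is attained by a bias correction of growing order. In particular, no $\kappa<1$ retains the minimax rate for Lipschitz maps. For chunked BROT itself, with its neural regression step and $d\ge3$, the worst-case risk has exact order $b^{-2/d}$, however many chunks are pooled.

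## 1 Introduction

An OT map can be estimated by solving a discrete transport problem between two samples and extending the solution to new inputs. BROT, proposed by Kim, Kong and Kim [1], performs the extension by regressing the barycentric targets of the empirical plan on the source data with a deep neural network (DNN). It attains the minimax rate for Lipschitz maps, up to logarithms, when the plan is computed from the full sample. That computation has cubic cost, so the large experiments in [1] compute the targets in separate chunks. Appendix B.6 of [1] suggests chunks of size $n^\kappa$ with $0<\kappa<1$ and leaves their analysis open.

**Related work.** The minimax rate for $\alpha$-smooth maps is due to Hütter and Rigollet [2], and plug-in estimators attain it [3, 4]. Averages of small transport problems were studied in [5, 6]. Boïté, Delon and Nadjahi [7] analyze the expected minibatch plan and obtain rates for finitely supported targets, and Jeon [8] gives sharp asymptotics in that setting. These works concern specific solvers and do not limit what a different or debiased solver can achieve.

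In nonparametric regression, averaging undersmoothed local estimators retains the minimax rate with polynomially many chunks [9]. Limits on the number of chunks are known for particular procedures, such as smoothing splines [10] and quantile regression [11]. We are not aware of a corresponding result for OT maps that covers all chunkwise procedures.

Our proofs use several established ideas. The lower bound combines moment matching [12] with a multi-point bias–variance inequality of the kind studied in [13]. The upper bound uses Taylor expansion with sample splitting [14] and a frequency truncation similar to that of higher-order influence functions [15]. The first-order expansion of the periodic OT map is central to [16].

**Our goal and proposed approach.** We ask the following question: *how large must the chunks be if each may be processed in the best possible way?* We compare the expectation of a chunkwise estimator with a polynomial in the densities, and we find the scale at which the OT map stops being well approximated by such polynomials.

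Our contributions are as follows.

⋄ **A lower bound for every chunkwise solver.** Averaging chunks of size $b$ cannot give more accuracy than $b^\alpha$ observations, up to logarithms (Theorem 4.1). This holds even when the source is known and uniform.

⋄ **A matching estimator.** We construct an average of chunkwise estimators that attains this bound (Theorem 4.2). For $d\ge3$ and $\kappa>1/\alpha$, it attains the full-sample minimax rate with no logarithmic loss.

⋄ **The exact rate of chunked BROT.** Under the assumptions of [1] and for $d\ge3$, its worst-case risk has order $b^{-2/d}$ (Theorem 4.4).

Section 2 defines chunked estimators, and Section 3 describes our construction. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Preliminaries

**Optimal transport map.** Let $P,Q$ have densities $p,q$ on $\Omega=[0,1]^d$, with $d\ge2$. By Brenier's theorem, the OT map for the quadratic cost is the unique gradient $\mathbf T_0=\nabla\phi_0$ of a convex function that pushes $P$ to $Q$. We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$. For $\alpha\ge1$, write
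$$d_\alpha:=2\alpha-2+d,\qquad \psi_\alpha(N):=N^{-2\alpha/d_\alpha}.$$

**Chunked BROT.** Let $n=kb$, and partition $[n]$ into sets $I_1,\dots,I_k$ of size $b$. Chunk $j$ consists of the $X_i$ and $Y_i$ with $i\in I_j$. Its OT plan is almost surely a unique matching, and the barycentric target $\widetilde Y_i$ is the partner of $X_i$. Given a class $\Phi$, chunked BROT is a measurable minimizer
$$\widehat{\mathbf T}^{\Phi}\in\operatorname*{arg\,min}_{\mathbf T\in\Phi}\frac1n\sum_{i=1}^n\|\widetilde Y_i-\mathbf T(X_i)\|^2 .$$

More generally, a *target rule* is any measurable way of computing labels $\widetilde Y_i\in\Omega$, $i\in I_j$, from chunk $j$. Its *regression function* is
$$\overline{\mathbf T}_b(x):=\frac1b\sum_{i\in I_1}\mathbb E[\widetilde Y_i\mid X_i=x].$$

**Chunked estimators.** We call an estimator *chunked* if
$$\widehat{\mathbf T}=\frac1k\sum_{j=1}^k A_j,\qquad A_j=A_j\big(X_1,\dots,X_n;\,(Y_i)_{i\in I_j}\big)\in L^2(\Omega;\mathbb R^d).\tag{1}$$
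The $A_j$ are arbitrary measurable functions. They may depend on $n$ and $b$ and may use all the source data.

This class contains averages of exact, entropic, neural and jackknifed map estimates. It also contains every linear smoother $\sum_iW_i(x;X_1,\dots,X_n)\widetilde Y_i$ applied to any target rule. Examples are nearest neighbors, local polynomials, kernel ridge regression and least squares over the last layer of a fixed network.

## 3 Debiased Chunk Averaging

### 3.1 Motivation and Idea

We first explain the exponent $1/\alpha$ informally. Moving a little target mass across a region translates the graph of the OT map there. One chunk leaves this translation uncertain by about $\Delta=\psi_\alpha(b)^{1/2}$. An $\alpha$-smooth map can carry a ripple of wavelength $\Delta$ and height $\Delta^\alpha$. Different chunks assign different phases to the ripple, so averaging erases it. The resulting squared error is $\Delta^{2\alpha}=\psi_\alpha(b^\alpha)$.

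Conversely, suppose that the densities contain no frequencies above $F$, where $F\Delta\ll1$. We will show that the OT map is then analytic in the densities on a neighborhood larger than the uncertainty of one chunk. Its power series can be estimated with very little bias.

### 3.2 Proposed Estimation Method

Let $\alpha>1$ and let $b$ be large. Set $L=\log b$, $R=\lceil2\alpha\log_2b\rceil$ and $f_j=2^jb^{1/d_\alpha}$. Let $J\ge0$ be the largest integer such that
$$F:=f_J\le n^{1/d_\alpha}\wedge\big(f_0^\alpha L^{-10}\big).\tag{2}$$

Fix a smooth radial function $\chi$ that equals one on $\{\|\nu\|\le1/2\}$ and vanishes outside the unit ball. For a measure $m$ on $\Omega$, define
$$K_fm(x):=\sum_{\nu\in\mathbb Z^d}\chi(\nu/f)\,e_\nu(x)\int e_\nu\,dm,\qquad e_\nu(x):=\prod_{i=1}^d\cos(\pi\nu_ix_i).$$
These operators act componentwise on pairs such as $\mu:=(p,q)$.

Take disjoint parts of a chunk, numbered $0,\dots,R$. Part 1 has $\lfloor b/2\rfloor$ observations from each distribution, and every other part has $\lfloor b/(2R)\rfloor$. Let $\mu^{(i)}$ be the pair of empirical measures of part $i$.

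**Step 1: Compute a pilot map.** Set $\widehat\mu=(\widehat p,\widehat q):=K_{f_0}\mu^{(0)}$ and $\theta:=\min(\alpha-1,1)/2$. Call the pilot *admissible* if
$$\widehat p,\widehat q\ge(2\gamma)^{-1},\qquad \|\widehat p\|_{\mathcal C^\theta},\|\widehat q\|_{\mathcal C^\theta}\le H'.$$
Here $\gamma$ is the density bound of Section 4, and $H'$ exceeds by one the supremum of the $\mathcal C^\theta$ norms of the densities allowed there. For an admissible pilot, let $S$ be the OT map from $\widehat p$ to $\widehat q$.

**Step 2: Correct its bias.** Expand the OT map of the perturbed pair $\widehat\mu+\xi$ as
$$S+\sum_{r\ge1}M_r(\xi,\dots,\xi),$$
where $M_r$ is symmetric and $r$-linear. Lemma A.5 justifies this expansion. For an inadmissible pilot, set $S=\mathrm{id}$ and $M_r=0$. Define
$$\xi_0^{(i)}:=K_{f_0}\mu^{(i)}-\widehat\mu,\qquad \xi_j^{(i)}:=(K_{f_j}-K_{f_{j-1}})\mu^{(i)}\quad(1\le j\le J).$$
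The output of the chunk is
$$A:=S+\sum_{r=1}^R\ \sum_{\substack{j_1,\dots,j_r\ge0\\ j_1+\dots+j_r\le J}}M_r\big(\xi^{(1)}_{j_1},\dots,\xi^{(r)}_{j_r}\big).\tag{3}$$
The constraint on $j_1+\dots+j_r$ removes products of several high frequencies, which have small means and large variances.

**Step 3: Average.** Let $\widehat{\mathbf T}^{\mathrm{db}}$ be the average of the $k$ outputs.

## 4 Theoretical Study: The Critical Chunk Size

Fix $\gamma,\lambda,H>1$. The first two assumptions are those of [1].

**Assumption 4.1.** The densities satisfy $\gamma^{-1}\le p,q\le\gamma$ on $\Omega$.

**Assumption 4.2.** The potential belongs to $\mathcal C^2(\Omega)$, and $\lambda^{-1}I_d\preceq\nabla^2\phi_0\preceq\lambda I_d$.

For higher smoothness, extend each density to a function on $\mathbb R^d$ that is even and 2-periodic in every coordinate.

**Assumption 4.3.** The extended densities have $\mathcal C^{\alpha-1}$ norms at most $H$, and $\|\mathbf T_0-\mathrm{id}\|_{\mathcal C^\alpha(\Omega)}\le H$.

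For $\alpha<2$, the extension preserves the Hölder norm and imposes no restriction. For larger $\alpha$, it plays the role of the periodicity assumption in [3].

Let $\mathcal M_1$ be the set of pairs $(P,Q)$ satisfying Assumptions 4.1 and 4.2. For $\alpha>1$, let $\mathcal M_\alpha$ be the subset that also satisfies Assumption 4.3. Define
$$\mathcal R_\alpha(n,b):=\inf_{\widehat{\mathbf T}\text{ of the form (1)}}\ \sup_{(P,Q)\in\mathcal M_\alpha}\mathbb E\|\widehat{\mathbf T}-\mathbf T_0\|^2_{L^2(P)}.$$
Unless stated otherwise, implicit constants depend only on $d,\alpha,\gamma,\lambda,H$.

**Theorem 4.1 (Lower bound for all chunked estimators).** *For $d\ge2$, $\alpha\ge1$ and all $b,k\ge1$,*
$$\mathcal R_\alpha(n,b)\gtrsim\psi_\alpha(n)+\frac{\psi_\alpha(b^\alpha)}{(\log 2k)^{2\alpha}}.$$
*The bound remains valid when $P$ is known to be uniform.*

**Theorem 4.2 (Matching upper bound).** *For $d\ge3$, $\alpha>1$, all sufficiently large $b$ and all $k\ge1$,*
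$$\sup_{\mathcal M_\alpha}\mathbb E\|\widehat{\mathbf T}^{\mathrm{db}}-\mathbf T_0\|^2_{L^2(P)}\lesssim\psi_\alpha(n)+(\log b)^{20\alpha}\,\psi_\alpha(b^\alpha).$$
*For $d=2$, the same bound holds with an additional factor $\log b$.*

For $\alpha=1$, one can run BROT separately on each chunk and average. Convexity and [1, Theorem 4.1] bound the risk by $\psi_1(b)$ up to logarithms. Hence, for all $\alpha\ge1$ and $d\ge2$,
$$\mathcal R_\alpha(n,b)\ \text{ has order }\ (n\wedge b^\alpha)^{-2\alpha/(2\alpha-2+d)}\ \text{ up to powers of }\log n .$$
If $b\asymp n^\kappa$, the full-sample exponent is attainable exactly when $\kappa\ge1/\alpha$. For Lipschitz maps and $d\ge3$, averaging $k$ chunks improves on a single chunk by at most a factor of order $\log^2(2k)$.

The obstruction is already present in the function that a regression step tries to learn.

**Corollary 4.3 (Bias of any target rule).** *Let $d\ge2$ and $\alpha\ge1$. For all sufficiently large $b$, every target rule satisfies*
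$$\sup_{\mathcal M_\alpha}\|\overline{\mathbf T}_b-\mathbf T_0\|^2_{L^2(P)}\gtrsim\psi_\alpha(b^\alpha)(\log b)^{-2\alpha}.$$

The DNN step of BROT is nonlinear, so Theorem 4.1 does not apply to it. A separate argument gives its exact rate.

**Theorem 4.4 (Exact rate of chunked BROT).** *Let $d\ge3$, and use the barycentric targets of the unregularized plans.*

*(i) Suppose that $\Phi$ consists of $\Lambda$-Lipschitz maps and contains the identity. Then, for all $b,k\ge1$,*
$$\sup_{\mathcal M_1}\mathbb E\|\widehat{\mathbf T}^{\Phi}-\mathbf T_0\|^2_{L^2(P)}\gtrsim b^{-2/d}.$$
*The reverse inequality holds if $\Phi$ also approximates every OT map in $\mathcal M_1$ within $C_\Phi b^{-1/d}$ in the uniform norm. The constants may depend on $\Lambda$ and $C_\Phi$.*

*(ii) For every $\alpha\ge1$,* $\ \sup_{\mathcal M_\alpha}\|\overline{\mathbf T}_b-\mathbf T_0\|^2_{L^2(P)}\gtrsim b^{-2\alpha/d}$.

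The DNN class of [1] meets all the conditions in (i), because it contains the multilinear interpolants of these maps on a grid of mesh of order $n^{-1/d}$. Its rate with $b\asymp n^\kappa$ is thus exactly $n^{-2\kappa/d}$.

Part (ii) shows that ordinary barycentric targets do not reach the optimal threshold when $\alpha>1$. Their squared bias can be of order $\psi_\alpha(n)$ only if $\kappa\ge d/d_\alpha>1/\alpha$. For $\alpha=2$ and $d=10$, this requires chunks of size at least $n^{5/6}$, whereas the critical size is $n^{1/2}$.

## 5 Conclusion and Discussion

Averaging over chunks reduces the effective sample size for OT map estimation from $n$ to $n\wedge b^\alpha$. Under the assumptions of [1], the guarantee for BROT therefore does not extend to any $\kappa<1$, and no change of chunkwise solver followed by linear pooling restores it. With additional smoothness, polynomially smaller chunks suffice.

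Some restriction on pooling is necessary for such a lower bound, since an unrestricted final step could reassemble the data and solve the full problem. Our lower bounds cover linear pooling with any solver, and Lipschitz least squares with the usual targets. They do not cover methods that revise the chunks over several rounds.

The estimator (3) establishes statistical attainability, and we make no claim about its running time. The exact logarithmic factor in front of $\psi_\alpha(b^\alpha)$ remains open.

## A Theoretical Studies

### A.1 Notations and Known Results

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. This norm is equivalent to that of $L^2(P)$. For integer $s$, the $\mathcal C^s$ norm controls the continuous derivatives up to order $s$.

"Periodic" means 2-periodic in each coordinate, and "even" means even in each coordinate. The operator $\Delta^{-1}$ is the periodic inverse Laplacian, set to zero on constants. For a pair $\xi=(\xi^P,\xi^Q)$ of periodic functions, put
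$$V^P:=\nabla\Delta^{-1}\xi^P,\qquad V^Q:=\nabla\Delta^{-1}\xi^Q,\qquad \|\xi\|_*:=\|V^P\|_\infty+\|V^Q\|_\infty .$$

We use the following known results.

**(F1)** [3, Proposition 14 and Corollary 8] For $d\ge3$, uniformly over $\mathcal M_1$, the barycentric targets satisfy $\mathbb E\|\widetilde Y_1-\mathbf T_0(X_1)\|^2\lesssim b^{-2/d}$. The empirical source measure satisfies $\mathbb EW_2^2(P_n,P)\lesssim n^{-2/d}$.

**(F2)** [4, Theorem 3] Under Assumption 4.2, the OT map $\mathbf T'$ between absolutely continuous distributions $P',Q'$ on $\Omega$ satisfies
$$\|\mathbf T'-\mathbf T_0\|_{L^2(P')}\lesssim W_2(P',P)+W_2(Q',Q).$$

**(F3)** [17] If $p,p'\ge(2\gamma)^{-1}$ are densities on $\Omega$, extended evenly and periodically, then $W_2(p,p')\lesssim\|\nabla\Delta^{-1}(p-p')\|_2$.

**(F4)** (Caffarelli's regularity theory in periodic form; see [18] and [3].) Let $\widehat p,\widehat q$ be smooth periodic functions of mean one, bounded below by $(2\gamma)^{-1}$ and bounded by $H'$ in $\mathcal C^\theta$. There is a smooth convex $\widehat\phi$, unique up to a constant, such that $\widehat\phi-\|x\|^2/2$ is periodic and
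$$\widehat q(\nabla\widehat\phi)\det\nabla^2\widehat\phi=\widehat p.$$
Moreover, $\|\nabla^2\widehat\phi\|_{\mathcal C^\theta}\le C$ and $\nabla^2\widehat\phi\succeq C^{-1}I_d$.

If the densities in (F4) are even, then so is $\widehat\phi$, by uniqueness. Thus $\partial_i\widehat\phi=x_i$ whenever $x_i\in\mathbb Z$. By monotonicity, the diffeomorphism $\nabla\widehat\phi$ maps $\Omega$ onto itself, so it is the Euclidean OT map on $\Omega$.

**(F5)** (Bernstein's inequality.) If $g=\sum_{\|\nu\|\le f}g_\nu e^{i\pi\nu\cdot x}$ with $f\ge1$, then
$$\|\nabla^jg(x+iy)\|\le C_jf^je^{\pi f\|y\|}\|g\|_\infty\qquad(x,y\in\mathbb R^d,\ j\ge0).$$
In particular, $\|g\|_\infty$ is at most twice the maximum of $|g|$ on a grid of $Cf^d$ points.

### A.2 Proofs of the Lower Bounds

**Cell families.** Throughout this subsection, $P$ is uniform. Let $1/h$ be a positive integer, and put $\vartheta:=\delta h^{\alpha-1}$, where $\delta>0$ is a small constant.

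A *profile of order $r\ge1$* is a list $U_0,\dots,U_r$ of gradients of smooth functions on $[-1,1]^d$ with three properties:

- Each $U_s$ is the identity near the boundary.
- The density $\mathfrak q_s$ of $(U_s)_\#\mathrm{Leb}$ is affine in $s$.
- For a constant $C$ depending only on $d$ and $\alpha$,
$$\|U_s-\mathrm{id}\|_{\mathcal C^\alpha}+\|\mathfrak q_s-1\|_{\mathcal C^{\alpha-1}}\le C\vartheta.\tag{4}$$

Divide $\Omega$ into $N=h^{-d}$ cubes $\Omega_l$ with centers $x_l$. For $t\in\{0,\dots,r\}^N$, define
$$\mathbf T^t\big(x_l+\tfrac h2z\big):=x_l+\tfrac h2U_{t_l}(z),\qquad Q^t:=\mathbf T^t_\#P .$$
Rescaling (4) gives $\|\mathbf T^t-\mathrm{id}\|_{\mathcal C^\alpha}+\|q^t-1\|_{\mathcal C^{\alpha-1}}\le C\delta$. The Jacobian of $\mathbf T^t$ is symmetric and close to $I_d$, and $q^t=1$ near $\partial\Omega$. For small $\delta$, therefore, $\mathbf T^t$ is the OT map, $(P,Q^t)\in\mathcal M_\alpha$, and $q^t\ge1/2$.

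Let $t^{l,s}$ denote $t$ with its $l$th coordinate replaced by $s$. Then
$$q^{t^{l,s}}=q^t+\frac{s-t_l}{r}\,g_l,$$
where $g_l$ is supported in $\Omega_l$, has integral zero and satisfies $|g_l|\le C\vartheta$. Decreasing $\delta$ if necessary, we have
$$\eta:=2b\int g_l^2\le\tfrac12\,b\,h^{d_\alpha}.\tag{5}$$

Finally, define
$$c_s:=2^{-r}(-1)^s\binom rs,\qquad \mathbf D:=\sum_{s=0}^rc_s\mathbf T^{(s,\dots,s)}.$$
The weights $c_s$ annihilate polynomials of degree less than $r$, and $\sum_s|c_s|=1$. We write $\|\cdot\|_{\Omega_l}$ for the norm of $L^2(\Omega_l)$. We write $\operatorname{Av}_t$ for the average over independent coordinates $t_l$ with $\mathbb P(t_l=s)=|c_s|$.

**Technical lemmas.**

**Lemma A.1 (Change of expectation).** *Suppose $\eta\le1$. Let $A$ be an $L^2$-valued function of $b$ target observations and of independent variables whose law does not depend on $t$. Assume that $A$ has a finite second moment. For all $t,l$ and every deterministic map $\mathbf T$,*
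$$\Big\|\sum_sc_s\mathbb E_{t^{l,s}}A\Big\|_{\Omega_l}^2\le\frac{2\eta^r}{r!}\,\mathbb E_t\|A-\mathbf T\|_{\Omega_l}^2 .$$

*Proof.* Put $z_s=(s-t_l)/r\in[-1,1]$. The likelihood ratio of $t^{l,s}$ to $t$ is
$$\prod_{i=1}^b\Big(1+z_s\frac{g_l(Y_i)}{q^t(Y_i)}\Big)=\sum_{j=0}^bz_s^j\,E_j,$$
where $E_j$ is the $j$th elementary symmetric polynomial in the variables $g_l(Y_i)/q^t(Y_i)$. Under $Q^t$, these variables are independent and centered, with variance at most $\eta/b$. The $E_j$ are therefore orthogonal, and $\mathbb E_tE_j^2\le\eta^j/j!$.

Sum the likelihood ratios with weights $c_s$. The terms with $j<r$ vanish, and the remaining $E_j$ have coefficients of modulus at most one. The sum thus has mean zero and second moment at most $\sum_{j\ge r}\eta^j/j!\le2\eta^r/r!$. Multiply it by $A-\mathbf T$, take expectations and apply the Cauchy–Schwarz inequality. ∎

**Lemma A.2 (Risk of a chunked estimator).** *If $\eta\le1$ and $2k\eta^r/r!\le1$, then every estimator of the form (1) satisfies*
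$$\operatorname{Av}_t\mathbb E_t\|\widehat{\mathbf T}-\mathbf T^t\|_2^2\ge\tfrac12\|\mathbf D\|_2^2 .$$

*Proof.* The law of the source data does not depend on $t$, so it suffices to argue conditionally on them. The $A_j$ are then independent. We may assume that they have finite second moments, since otherwise the risk is infinite.

Apply Lemma A.1 to each $A_j$ with $\mathbf T=\mathbb E_tA_j$. Convexity and independence give
$$\Big\|\sum_sc_s\mathbb E_{t^{l,s}}\widehat{\mathbf T}\Big\|_{\Omega_l}^2\le\frac{2\eta^r}{r!}\cdot\frac1k\sum_j\mathbb E_t\|A_j-\mathbb E_tA_j\|_{\Omega_l}^2\le\mathbb E_t\|\widehat{\mathbf T}-\mathbb E_t\widehat{\mathbf T}\|_{\Omega_l}^2 .$$
On $\Omega_l$, we have $\mathbf D=\sum_sc_s\mathbf T^{t^{l,s}}$. Consequently,
$$\|\mathbf D\|_{\Omega_l}^2\le2\sum_s|c_s|\,\big\|\mathbb E_{t^{l,s}}\widehat{\mathbf T}-\mathbf T^{t^{l,s}}\big\|_{\Omega_l}^2+2\,\mathbb E_t\|\widehat{\mathbf T}-\mathbb E_t\widehat{\mathbf T}\|_{\Omega_l}^2 .$$
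Apply $\operatorname{Av}_t$ and sum over $l$. The right side becomes twice the average of the squared bias plus the variance. ∎

**Lemma A.3 (A translated ripple).** *Let $\delta$ be sufficiently small. For every $r\ge\lceil\alpha\rceil+2$, there is a profile of order $r$ such that*
$$\|\mathbf D\|_2\ge c\,\delta^{1+\alpha}h^{\alpha^2}r^{-\alpha},$$
*where $c>0$ depends only on $d$ and $\alpha$.*

*Proof.* Put $\epsilon=\vartheta/r$ and $a=\vartheta\epsilon^\alpha$. Fix a smooth $\beta:\mathbb R\to[0,1]$ that is supported in $(0.1,0.9)$ and equals one on $[0.2,0.8]$. Define
$$\Sigma_s(\tau):=\tau+\beta(\tau)\big(s\epsilon+a\sin(\pi\tau/\epsilon)\big),\qquad U_s(z):=\big(\Sigma_s^{-1}(\|z\|^d)\big)^{1/d}\frac z{\|z\|}.$$

We first check that this is a profile. Since $s\epsilon\le\vartheta$ and $a\epsilon^{-\alpha}=\vartheta$, we have $\|\Sigma_s-\mathrm{id}\|_{\mathcal C^\alpha}\le C\vartheta$, uniformly in $r$. For small $\delta$, the function $\Sigma_s$ is increasing, and its inverse is bounded in $\mathcal C^\alpha([0,1])$. The identity
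$$\Sigma_s^{-1}-\mathrm{id}=-(\Sigma_s-\mathrm{id})\circ\Sigma_s^{-1}$$
then gives $\|\Sigma_s^{-1}-\mathrm{id}\|_{\mathcal C^\alpha}\le C\vartheta$.

The map $U_s$ is radial, hence a gradient, and it is the identity unless $0.1<\|z\|^d<0.9$. Comparing volumes of balls gives $\mathfrak q_s(z)=\Sigma_s'(\|z\|^d)$, which is affine in $s$. These formulas prove (4).

Now let $\tau\in[0.4,0.6]$ and $y=\Sigma_s^{-1}(\tau)$. Then $\beta(y)=1$, so
$$y=\tau-s\epsilon-a\sin(\pi y/\epsilon).$$
Since $a/\epsilon\le\vartheta$, it follows that $\sin(\pi y/\epsilon)=(-1)^s\sin(\pi\tau/\epsilon)+O(\vartheta)$. Hence, uniformly in $s$,
$$y^{1/d}=(\tau-s\epsilon)^{1/d}-(-1)^s\frac ad\,\tau^{1/d-1}\sin(\pi\tau/\epsilon)+O(a\vartheta).$$

Summation against $c_s$ applies the operator $g\mapsto\frac12(g-g(\cdot-\epsilon))$ exactly $r$ times. For $g(\tau)=\tau^{1/d}$, the first $\lceil\alpha\rceil+2$ applications produce a function of size $O(\epsilon^{\alpha+2})$. Further applications do not increase this bound. Since $\epsilon^{\alpha+2}\le a\vartheta$ and $\sum_sc_s(-1)^s=1$,
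$$\sum_sc_s\big(\Sigma_s^{-1}(\tau)\big)^{1/d}=-\frac ad\,\tau^{1/d-1}\sin(\pi\tau/\epsilon)+O(a\vartheta).$$
For small $\delta$, this function has $L^2([0.4,0.6])$ norm at least $ca$. Polar integration and rescaling give
$$\|\mathbf D\|_2\ge cha=ch\,\vartheta^{1+\alpha}r^{-\alpha}=c\,\delta^{1+\alpha}h^{\alpha^2}r^{-\alpha}.\qquad∎$$

**Proof of Theorem 4.1.** Use the profile of Lemma A.3 with
$$h=1/\lceil b^{1/d_\alpha}\rceil,\qquad r=\lceil\alpha\rceil+2+\lceil\log_2k\rceil .$$
By (5), $\eta\le1/2$, so $2k\eta^r\le1$. Lemmas A.2 and A.3 yield
$$\mathcal R_\alpha(n,b)\gtrsim h^{2\alpha^2}r^{-2\alpha}\gtrsim\psi_\alpha(b^\alpha)(\log2k)^{-2\alpha}.$$

The term $\psi_\alpha(n)$ is the known minimax bound of [2], which we verify for our class. Fix a nonzero $w\in\mathcal C_c^\infty((-1,1)^d)$. The maps
$$U_s=\mathrm{id}+(-1)^s\vartheta\nabla w,\qquad s\in\{0,1\},\tag{6}$$
form a profile of order one, with $\|\mathbf D\|_2\asymp h^\alpha$. Every estimator has the form (1) with a single chunk of size $n$. Lemma A.2, with $h=1/\lceil n^{1/d_\alpha}\rceil$, therefore gives the lower bound $c\psi_\alpha(n)$ for every estimator. ∎

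**Proof of Corollary 4.3.** For each $i$ in a chunk, compute its label after replacing $X_i$ by $x$. Let $A(x)$ be the average of these labels over $i$. Then $A(x)\in\Omega$ and $\mathbb EA=\overline{\mathbf T}_b$. The average of $k$ independent copies has risk at most
$$\|\overline{\mathbf T}_b-\mathbf T_0\|_{L^2(P)}^2+d/k.$$
Apply Theorem 4.1 with $k=\lceil b^{2\alpha}\rceil$. The term $d/k$ is negligible, because $\psi_\alpha(b^\alpha)\ge b^{-\alpha}$. ∎

**Proof of Theorem 4.4.** Use the profile (6) with $h=1/\lceil b^{1/d}/\rho\rceil$, where $\rho\in(0,1)$ is a small constant. On $\Omega_l$, we have $\mathbf T^t-\mathrm{id}=(-1)^{t_l}\mathbf D$. By (5), $\eta\le1$ and
$$\eta\,b^{-2/d}\le h^{2\alpha}(hb^{1/d})^{d-2}\le C\rho^{d-2}\|\mathbf D\|_2^2.\tag{7}$$

Let $A(x)$ be the barycentric target of $X_1$ when $X_1=x$, and put $\overline{\mathbf T}^t=\mathbb E_tA$. By (F1), $\mathbb E_t\|A-\mathbf T^t\|_2^2\le Cb^{-2/d}$. Averaging first over $t_l$ on each cell gives
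$$\operatorname{Av}_t\langle\overline{\mathbf T}^t-\mathrm{id},\mathbf T^t-\mathrm{id}\rangle=\operatorname{Av}_t\sum_l\int_{\Omega_l}\mathbf D\cdot\sum_sc_s\mathbb E_{t^{l,s}}A .$$
By Lemma A.1 and the Cauchy–Schwarz inequality, the right side is at most $\|\mathbf D\|_2(C\eta b^{-2/d})^{1/2}$. Since $d\ge3$, (7) lets us fix $\rho$ so that
$$\operatorname{Av}_t\langle\overline{\mathbf T}^t-\mathrm{id},\mathbf T^t-\mathrm{id}\rangle\le\tfrac14\|\mathbf D\|_2^2.\tag{8}$$
As $\|\mathbf T^t-\mathrm{id}\|_2=\|\mathbf D\|_2$, it follows that $\max_t\|\overline{\mathbf T}^t-\mathbf T^t\|_2\ge\frac34\|\mathbf D\|_2\gtrsim b^{-\alpha/d}$. This proves (ii).

For (i), take $\alpha=1$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm over the source data. Since $\mathrm{id}\in\Phi$,
$$\|\widetilde Y-\mathbf T^t\|_n^2-\|\widetilde Y-\mathrm{id}\|_n^2\le\|\widetilde Y-\mathbf T^t\|_n^2-\|\widetilde Y-\widehat{\mathbf T}^\Phi\|_n^2\le2\|\widetilde Y-\mathbf T^t\|_n\|\widehat{\mathbf T}^\Phi-\mathbf T^t\|_n .$$
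By (8), the left side has average expectation at least $\frac12\|\mathbf D\|_2^2\gtrsim b^{-2/d}$. The Cauchy–Schwarz inequality and (F1) then give
$$\operatorname{Av}_t\mathbb E_t\|\widehat{\mathbf T}^\Phi-\mathbf T^t\|_n^2\gtrsim b^{-2/d}.$$

For any pair in $\mathcal M_1$, an optimal coupling of $P_n$ and $P$ shows that
$$\Big|\|\widehat{\mathbf T}^\Phi-\mathbf T_0\|_{L^2(P)}-\|\widehat{\mathbf T}^\Phi-\mathbf T_0\|_n\Big|\le(\Lambda+\lambda)W_2(P_n,P).\tag{9}$$
Thus the worst-case risk is at least $cb^{-2/d}-Cn^{-2/d}$. It is also at least $cn^{-2/d}$, by the last part of the proof of Theorem 4.1. A convex combination of these two inequalities proves the lower bound.

The upper bound follows the argument of [1]. If $\mathbf T\in\Phi$ approximates $\mathbf T_0$, optimality gives
$$\|\widehat{\mathbf T}^\Phi-\mathbf T_0\|_n\le\|\mathbf T-\mathbf T_0\|_\infty+2\|\widetilde Y-\mathbf T_0\|_n.$$
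Now apply (F1) and (9). ∎

### A.3 Proof of the Upper Bound

**Technical lemmas.** Fix an admissible pilot, and assume $F\ge3$. By (F4), $S=\nabla\widehat\phi$ extends smoothly to $\mathbb R^d$. Write $\operatorname{adj}$ for the adjugate matrix, and put
$$\mathbf a:=\widehat q(S)\operatorname{adj}(\nabla S),\qquad \mathcal Lu:=\operatorname{div}(\mathbf a\nabla u).$$
The matrix $\mathbf a$ is uniformly elliptic and bounded in $\mathcal C^\theta$.

For complex-valued periodic functions, we use the scaled Hölder norm
$$|g|_\theta:=\|g\|_\infty+F^{-\theta}[g]_{\mathcal C^\theta}.$$
It is a Banach algebra norm, and $|g|_\theta\le C(\|g\|_\infty+F^{-1}\|\nabla g\|_\infty)$. Let $\mathcal X$ be the space of mean-zero periodic $\mathcal C^{2+\theta}$ functions. Let $\mathcal Y$ be the space of periodic $\mathcal C^\theta$ vector fields whose distributional divergence is in $\mathcal C^\theta$. Their norms are
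$$\|u\|_{\mathcal X}:=F\|\nabla u\|_\infty+|\nabla^2u|_\theta,\qquad \|G\|_{\mathcal Y}:=F|G|_\theta+|\operatorname{div}G|_\theta .$$

**Lemma A.4 (Linear estimate).** *For $G\in\mathcal Y$, the mean-zero periodic solution of $\mathcal Lu=\operatorname{div}G$ satisfies $\|u\|_{\mathcal X}\le C(\log F)\|G\|_{\mathcal Y}$.*

*Proof.* The coefficients are smooth, so $u\in\mathcal C^{2+\theta}$. Fix $x_0$, and put $\rho_i=2^i/F$. Using periodic distance from $x_0$, split $G$ into its restriction $G_0$ to the ball of radius $\rho_0$ and its restrictions $G_i$ to the annuli with radii $\rho_{i-1},\rho_i$. There are $O(\log F)$ pieces.

Let $u_i$ solve $\mathcal Lu_i=\operatorname{div}G_i$. The energy inequality bounds the $L^2$ norm of $\nabla u_i$ over a period by $C\rho_i^{d/2}\|G\|_\infty$. On the ball of radius $\rho_i/2$ about $x_0$, the field $G_i$ vanishes if $i\ge1$ and equals $G$ if $i=0$. The interior $\mathcal C^{1,\theta}$ estimate for divergence-form equations [19, Chapter 8], rescaled to this ball, gives $\|\nabla u_i(x_0)\|\le C|G|_\theta$. Summing over $i$,
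$$\|\nabla u\|_\infty\le C(\log F)|G|_\theta .$$

Since $\operatorname{adj}(\nabla S)$ is divergence free,
$$\mathcal Lu=\operatorname{tr}(\mathbf a\nabla^2u)+\det(\nabla S)\,\nabla\widehat q(S)\cdot\nabla u .$$
By (F5), the first-order coefficient has $|\cdot|_\theta$ norm at most $CF$. The interior Schauder estimate [19, Chapter 6] on balls of radius $1/F$ therefore gives
$$|\nabla^2u|_\theta\le C\big(F\|\nabla u\|_\infty+|\operatorname{div}G|_\theta\big).$$
The two bounds prove the claim. ∎

Let $\mathcal P_F$ be the space of pairs of even, mean-zero trigonometric polynomials with frequencies $\|\nu\|\le F$.

**Lemma A.5 (Power series of the OT map).** *There are $\Gamma=CF\log^2F$ and symmetric multilinear maps $M_r$ on $\mathcal P_F$ such that*
$$\|M_r(\xi_1,\dots,\xi_r)\|_\infty\le F^{-1}\prod_{i=1}^r\big(\Gamma\|\xi_i\|_*\big),\qquad \|M_1\xi\|_2\le C\big(\|V^P\|_2+\|V^Q\|_2\big).\tag{10}$$
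*For real $\xi\in\mathcal P_F$ with $\Gamma\|\xi\|_*<1$, the OT map of $\widehat\mu+\xi$ equals $S+\sum_{r\ge1}M_r(\xi,\dots,\xi)$. The constants are uniform over admissible pilots.*

*Proof.* First, we write the Monge–Ampère equation in divergence form. Allow $u$ and $\xi$ to be complex, put $S_\tau=S+\tau\nabla u$, and define
$$\mathcal G(u,\xi):=\int_0^1\widehat q(S_\tau)\operatorname{adj}(\nabla S_\tau)\nabla u\,d\tau+\operatorname{adj}(\nabla S_1)V^Q(S_1)-V^P .$$
Piola's identity and the chain rule give
$$\operatorname{div}\big(\widehat q(S_\tau)\operatorname{adj}(\nabla S_\tau)\nabla u\big)=\partial_\tau\big(\widehat q(S_\tau)\det\nabla S_\tau\big),$$
$$\operatorname{div}\big(\operatorname{adj}(\nabla S_1)V^Q(S_1)\big)=\xi^Q(S_1)\det\nabla S_1 .$$
These hold for smooth $u$, and hence in distributions for $u\in\mathcal X$. Therefore
$$\operatorname{div}\mathcal G(u,\xi)=(\widehat q+\xi^Q)(S_1)\det\nabla S_1-(\widehat p+\xi^P).\tag{11}$$

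Second, we bound $\mathcal G$ on the set where $\|u\|_{\mathcal X}<1$ and $F\|\xi\|_*<1$. On this set,
$$\|\operatorname{Im}S_\tau\|_\infty\le1/F,\qquad |\nabla S_\tau|_\theta\le C,\qquad |\nabla u|_\theta\le C/F .$$
By (F5), the functions $\widehat q(S_\tau)$, $\xi^Q(S_1)$, $\widehat p$ and $\xi^P$ have $|\cdot|_\theta$ norm at most $C$. The fields $V^Q(S_1)$ and $V^P$ have norm at most $C/F$. Thus $\|\mathcal G\|_{\mathcal Y}\le C$. Both $\mathcal G$ and (11) are built from sums, products, exponentials and an integral in a Banach algebra, so $\mathcal G$ is holomorphic with values in $\mathcal Y$.

Third, we solve $\operatorname{div}\mathcal G=0$. Define
$$\Psi(u,\xi):=u-\mathcal L^{-1}\operatorname{div}\mathcal G(u,\xi).$$
By Lemma A.4, $\Psi$ is holomorphic and bounded in $\mathcal X$ by $C\log F$ on the same set. Moreover, $\Psi(0,0)=0$ and $\partial_u\Psi(0,0)=0$. On the set of half the radius, Cauchy's estimates give
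$$\|\partial_u\Psi(u,\xi)\|\le C(\log F)\big(\|u\|_{\mathcal X}+F\|\xi\|_*\big),\qquad \|\Psi(0,\xi)\|_{\mathcal X}\le C(\log F)F\|\xi\|_* .$$
Choose $c>0$ small, and then $c'>0$ smaller. If $\|\xi\|_*<\varepsilon:=c'/(F\log^2F)$, then $\Psi(\cdot,\xi)$ maps the ball $\|u\|_{\mathcal X}\le c/\log F$ into itself and contracts it by a factor $1/2$. Its iterates from zero converge uniformly in $\xi$. The fixed point $u(\xi)$ is therefore holomorphic, and $\|\nabla u(\xi)\|_\infty\le1/F$.

For real $\xi$, all the iterates are real and even. The perturbed densities are positive, and $\widehat\phi+u(\xi)$ is uniformly convex. By (11) and the observation following (F4), $S+\nabla u(\xi)$ is their OT map.

Finally, Cauchy's estimate bounds the degree-$r$ Taylor term of $\nabla u(\xi)$ by $F^{-1}(\|\xi\|_*/\varepsilon)^r$. Polarization costs a factor $r^r/r!\le e^r$. This proves the first bound in (10), with $\Gamma=e/\varepsilon$.

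Differentiating $\operatorname{div}\mathcal G=0$ at the origin shows that $M_1\xi=\nabla v$, where
$$\mathcal Lv=\operatorname{div}\big(V^P-\operatorname{adj}(\nabla S)V^Q(S)\big).$$
Since $S$ is uniformly bi-Lipschitz, the energy inequality gives the second bound in (10). ∎

The $M_r$ are derivatives of the OT map with respect to finitely many Fourier coefficients. In particular, they depend measurably on the pilot.

**Proof of Theorem 4.2.** Let $\mathbb E'$ denote expectation conditional on part 0. Put $\ell=L$ if $d=2$, and $\ell=1$ otherwise. Define
$$\xi_j:=\mathbb E'\xi_j^{(1)},\qquad \xi:=\sum_{j=0}^J\xi_j=K_F\mu-\widehat\mu .$$

*First, we bound the smoothing error.* The operator $K_f-K_{f/2}$ acts on the extended densities by convolution, at scale $1/f$, with a Schwartz kernel whose moments all vanish. The same holds for $f\nabla\Delta^{-1}(K_f-K_{f/2})$. Taylor's formula, (F5) and summation over dyadic scales give
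$$\|\xi_j\|_*\le Cf_j^{-\alpha}\ \ (j\ge1),\qquad \|\mu-K_f\mu\|_*\le Cf^{-\alpha},\qquad \|\mu-K_f\mu\|_{\mathcal C^\theta}\le Cf^{1+\theta-\alpha}.\tag{12}$$
For large $b$, both components of $K_F\mu$ are at least $(2\gamma)^{-1}$. By (F2), (F3) and (12), their OT map $\mathbf T_F$ satisfies
$$\|\mathbf T_F-\mathbf T_0\|_2\le CF^{-\alpha}.\tag{13}$$

*Second, we control the pilot.* For $f_0\le f\le F$, consider the contribution of one observation to $\nabla\Delta^{-1}K_f\mu^{(i)}(x)$, before division by the sample size. Its modulus is at most
$$C\sum_{0<\|\nu\|\le f}\|\nu\|^{-1}\le Cf^{d-1}.$$
By Parseval's identity, its variance is at most
$$C\sum_{0<\|\nu\|\le f}\|\nu\|^{-2}\le C\ell f^{d-2}.\tag{14}$$

Every part has at least $cb/L$ observations, $R\asymp L$, and $b=f_0^{d_\alpha}$. The moment form of Bernstein's probability inequality, together with the grid in (F5), gives
$$\big(\mathbb E\|\xi_0\|_*^{2R}\big)^{1/(2R)}\le C\Big(\sqrt{L^3f_0^{d-2}/b}+L^2f_0^{d-1}/b\Big)\le CL^2f_0^{-\alpha}.$$
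Put $Z:=f_0^\alpha\|\xi_0\|_*+C_0L^2$, with $C_0$ large. Then $(\mathbb EZ^{2R})^{1/(2R)}\le C_1L^2$ for some constant $C_1$, and
$$\|\xi_j\|_*\le Zf_0^{-\alpha}2^{-j\alpha}\qquad(0\le j\le J).\tag{15}$$

The event $\mathcal E:=\{Z\le2C_1L^2\}$ satisfies $\mathbb P(\mathcal E^c)\le4^{-R}$. On $\mathcal E$, (F5) gives $\|\xi_0\|_{\mathcal C^\theta}\le CL^2f_0^{1+\theta-\alpha}$, which tends to zero. By (12), the pilot is therefore admissible on $\mathcal E$ when $b$ is large.

Define
$$\varrho:=2(J+1)\Gamma f_0^{-\alpha}Z,\qquad \varrho_0:=2(J+1)\Gamma f_0^{-\alpha}C_1L^2\le CL^5Ff_0^{-\alpha}.$$
By (2), for large $b$,
$$\varrho_0\le\tfrac14,\qquad \varrho_0^2/F\le Cf_0^{-\alpha}.\tag{16}$$
Also, $\mathbb E\varrho^{2r}\le\varrho_0^{2r}$ for $r\le R$, and $\varrho\le2\varrho_0$ on $\mathcal E$.

*Third, we bound the fluctuations.* Write
$$A-\mathbf T_F=B_0+B_1+B_2,$$
where
$$B_0:=S+M_1\xi-\mathbf T_F,\qquad B_1:=M_1K_F(\mu^{(1)}-\mu),$$
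and $B_2$ consists of the terms of (3) with $r\ge2$. Part 1 has size comparable to $b$. Hence (10) and (14) give
$$\mathbb E'B_1=0,\qquad \mathbb E\|B_1\|_2^2\le C\ell F^{d-2}/b.\tag{17}$$

Consider one term of $B_2$. Conditionally on part 0, its arguments are independent finite-dimensional vectors. By multilinearity, its expected squared $L^2$ norm depends only on their means and covariances. We may therefore replace them by independent Gaussian vectors with the same means and covariances.

Let $\zeta_j$ be such a replacement for $\xi_j^{(i)}$. The Gaussian maximal inequality, (F5), (14) and (15) give
$$\big(\mathbb E'\|\zeta_j\|_*^2\big)^{1/2}\le\|\xi_j\|_*+C\sqrt{L^3f_j^{d-2}/b}\le2Zf_0^{-\alpha}2^{j(d-2)/2}.$$
There are at most $(J+1)^r$ terms of order $r$, and each has $j_1+\dots+j_r\le J$. By (10), Minkowski's inequality and (16),
$$\big(\mathbb E\|B_2\|_2^2\big)^{1/2}\le F^{-1}2^{J(d-2)/2}\sum_{r=2}^R\varrho_0^r\le Cf_0^{-\alpha}2^{J(d-2)/2}=C\sqrt{F^{d-2}/b}.\tag{18}$$

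*Fourth, we bound the bias.* On $\mathcal E$, we have $\Gamma\|\xi\|_*\le\varrho<1$. Lemma A.5 gives
$$\mathbf T_F=S+\sum_{r\ge1}\ \sum_{0\le j_1,\dots,j_r\le J}M_r(\xi_{j_1},\dots,\xi_{j_r}).$$
In particular, $\|B_0\|_2\le F^{-1}\sum_{r\ge2}\varrho^r\le Cf_0^{-\alpha}$ on $\mathcal E$.

By independence, $\mathbb E'B_2$ reproduces the terms with $2\le r\le R$ and $j_1+\dots+j_r\le J$. Bounding the omitted terms by (10), (15) and (16), we obtain on $\mathcal E$
$$\|B_0+\mathbb E'B_2\|_2\le F^{-1}\Big(2^{-J\alpha}\sum_{r=2}^R\varrho^r+\sum_{r>R}\varrho^r\Big)\le CF^{-\alpha}+2^{-R}.$$

On every outcome, $\|B_0\|_2\le C$. Indeed, $S$ and $\mathbf T_F$ take values in $\Omega$. Moreover, either $M_1=0$, or the pilot is admissible, in which case $\xi$ is bounded and the second estimate in (10) applies. By the Cauchy–Schwarz inequality and (18), the event $\mathcal E^c$ thus contributes at most $C2^{-R}(1+\sqrt{F^{d-2}/b})$ to the bias.

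Now $2^{-R}\le b^{-2\alpha}$, while (2) implies $F^{d-2}\le b^\alpha$ and $F^{-\alpha}\ge b^{-\alpha/2}$. Also, $f_0^{-2\alpha}=f_0^{d-2}/b\le F^{d-2}/b$. Combining these facts with (17) and (18),
$$\|\mathbb EA-\mathbf T_F\|_2\le CF^{-\alpha},\qquad \mathbb E\|A-\mathbf T_F\|_2^2\le C\ell F^{d-2}/b .$$

*Finally, we average.* The $k$ outputs are independent and identically distributed. By (13) and $F^{d_\alpha}\le n$,
$$\mathbb E\|\widehat{\mathbf T}^{\mathrm{db}}-\mathbf T_0\|_{L^2(P)}^2\lesssim F^{-2\alpha}+\frac{\ell F^{d-2}}{n}\lesssim\ell F^{-2\alpha}.$$
The choice of $J$ gives $2F>n^{1/d_\alpha}\wedge(b^{\alpha/d_\alpha}L^{-10})$. Therefore
$$F^{-2\alpha}\lesssim\psi_\alpha(n)+L^{20\alpha}\psi_\alpha(b^\alpha),$$
which completes the proof. ∎
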